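# Quantum Neural Operators: Universal Approximation by Born-Rule Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract**

Quantum neural operators predict the value of a nonlinear operator by measuring an input-dependent observable of fixed spectrum in a coordinate-dependent pure state. Wang, Xia, Zhong and Yan proved that such models are universal. They invoke the Chen–Chen operator approximation theorem and then encode the resulting expansion in the off-diagonal entries of a density matrix. We give a short direct proof that needs neither step. The state selects a node near the query point, one qubit is rotated so that its expectation equals the target value at that node, and the Born rule averages these values. The only analytic tools are compactness and uniform continuity. The construction is real and continuous, measures a single qubit, and has a spectrum that is independent of the accuracy and of optimal radius.

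**Keywords:** Neural Operator, Quantum Neural Networks, Universal Approximation, Partition of Unity

## 1 Introduction

Operator learning seeks approximations of maps between function spaces, such as the solution maps of differential equations. DeepONet (Lu et al., 2021) pairs a branch vector, which depends on the input function, with a trunk vector, which depends on the query point. In the quantum model QuanONet, the branch is an observable of fixed spectrum and the trunk is a pure state. The main theorem of Wang, Xia, Zhong and Yan (n.d., Theorem 3), hereafter WXZY, states that universality survives these two constraints.

Their proof starts from a general classical expansion and then works to make it satisfy the constraints. That work can be avoided. The squared amplitudes of a state are nonnegative and sum to one, so a continuous family of states already is a partition of unity. If the amplitudes are localized, the normalization constraint is exactly what makes the approximation converge.

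This paper makes the following contributions:

1) We prove the theorem of WXZY in its full generality without appeal to any approximation theorem (Theorem 1). The entire proof is Appendix A.1.

2) The same proof shows that a scaled Pauli-$Z$ measurement of one qubit suffices at every accuracy, with the smallest possible scale.

3) The proof in WXZY has two by-products that are not in their theorem statement: dependence on finitely many sensors, and exact representation of $p-2$ separable terms in dimension $p$. For completeness we recover the first and raise the second to $2p-3$ (Propositions 2 and 3). Theorem 1 uses neither.

**Remark.** As in WXZY, the theorem concerns maps into unitaries and pure states, and makes no assertion about a particular hardware-efficient ansatz or its training. The "implicit quadratic frame" of WXZY is the family of $p^2$ products in Eq. (1) below, which is present in every model. The capacity guaranteed by their proof is the linear one in item 3.

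## 2 Related Work

### 2.1 Neural Operators

Chen and Chen (1995) proved that continuous operators on compact sets are uniform limits of finite sums of products of neural networks. Gödeke and Fernsel (2025) and Ismailov (2026) give recent generalizations. Approximation by normalized tent functions on a finite net is much older. It is the device behind the Schauder projection (Leray and Schauder, 1934), and it also occurs within the argument of Chen and Chen. We use it with Euclidean normalization, so that the tents form a state.

### 2.2 Quantum Universal Approximation

Goto et al. (2021) proved the universality of quantum feature maps on Euclidean domains, using arccosine angles and the Stone–Weierstrass theorem. The closest circuit to ours is that of Gonon and Jacquier (2025). They apply block-diagonal rotations to a fixed uniform superposition and analyze the resulting average by Fourier methods. In our model the superposition follows the query point, so no Fourier analysis is required.

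The branch unitary below is a standard uniformly controlled rotation (Möttönen et al., 2004). Storing sampled values in such rotations is the idea of the quantum image representation of Le et al. (2011). The resulting observable is, up to scale, the unitary dilation of a diagonal contraction (Halmos, 1950).

For operators, Wang et al. (2025) introduced QuanONet with a theory based on state overlaps, and WXZY proved the expectation-value theorem treated here. WXZY also encode coefficients by arccosines. Wu et al. (2026) and Lantigua et al. (2026) analyze different, hybrid architectures. We know of no earlier proof of the theorem of WXZY other than their own. Our ingredients are all known, and the contribution is the short proof obtained by combining them.

## 3 Preliminaries

Throughout, $K_1$ is a nonempty compact subset of a Banach space and $D_2\subset\mathbb R^{d_2}$ is nonempty and compact. The space $\mathrm C(D_2)$ consists of the real continuous functions with the supremum norm $\|\cdot\|_\infty$. Norms without a subscript are Euclidean.

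A *model* of dimension $p$ consists of a constant real diagonal matrix $\mathbf\Lambda$, a continuous map $\mathbf B:K_1\to\mathrm U(p)$, and a continuous map $\mathbf t$ from $D_2$ to the unit vectors of $\mathbb C^p$. Its observable and its rank-one density matrix are

$$
\mathbf M(u)=\mathbf B(u)\mathbf\Lambda\mathbf B^\dagger(u),\qquad \mathbf D(\mathbf y)=\mathbf t(\mathbf y)\mathbf t^\dagger(\mathbf y).
$$

Its output is

$$
\langle\mathbf M(u),\mathbf D(\mathbf y)\rangle_F=\sum_{j,k=1}^p M_{jk}^*(u)\,t_j(\mathbf y)t_k^*(\mathbf y)=\mathbf t^\dagger(\mathbf y)\mathbf M(u)\mathbf t(\mathbf y).\tag{1}
$$

For one qubit, write

$$
|0\rangle=\begin{bmatrix}1\\0\end{bmatrix},\qquad
\sigma_z=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad
\mathbf R(\theta)=\begin{bmatrix}\cos\frac\theta2&-\sin\frac\theta2\\[2pt] \sin\frac\theta2&\cos\frac\theta2\end{bmatrix}.
$$

Then

$$
\langle0|\mathbf R(\theta)\sigma_z\mathbf R^\dagger(\theta)|0\rangle=\cos^2\tfrac\theta2-\sin^2\tfrac\theta2=\cos\theta.\tag{2}
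$$

## 4 Methodology

We state the results, describe the corresponding circuit, and compare the argument with that of WXZY.

### 4.1 Theoretical Results

**Theorem 1 (Universal Approximation)** *Let $\mathscr G:K_1\to\mathrm C(D_2)$ be continuous. For every $\epsilon>0$ there is a model such that*

$$
\sup_{u\in K_1,\ \mathbf y\in D_2}\big|\mathscr G(u)(\mathbf y)-\langle\mathbf M(u),\mathbf D(\mathbf y)\rangle_F\big|<\epsilon.
$$

*Moreover, $\mathbf B$ and $\mathbf t$ can be taken real, and the eigenvalues of $\mathbf\Lambda$ can be taken to be $\pm\lambda$, for any prescribed $\lambda>0$ with $\lambda\ge\sup_u\|\mathscr G(u)\|_\infty$.*

The first assertion is Theorem 3 of WXZY, with the continuity of the encodings made explicit. The proof, in Appendix A.1, makes the output a convex combination of values $\mathscr G(u)(\mathbf y_j)$ at nodes $\mathbf y_j$ close to $\mathbf y$.

The condition on $\lambda$ is sharp. By Eq. (1), the output of any model is bounded in modulus by the spectral radius of $\mathbf\Lambda$. Hence no radius below $\sup_u\|\mathscr G(u)\|_\infty$ can serve for all $\epsilon$.

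The next two statements cover the by-products of the original proof. They are proved in Appendices A.2 and A.3.

**Proposition 2 (Finitely Many Sensors)** *Suppose that $K_1$ is a compact subset of $\mathrm C(D_1)$, with $D_1$ nonempty and compact. Then $\mathbf B(u)$ in Theorem 1 can be taken to be a continuous function of $\tilde{\mathbf u}=[u(\mathbf x_1),\dots,u(\mathbf x_m)]^\top$, for suitable points $\mathbf x_1,\dots,\mathbf x_m\in D_1$.*

**Proposition 3 (Dimension Count)** *Let $p\ge2$ and $k\le2p-3$, and let $\mathbf b:K_1\to\mathbb R^k$ and $\boldsymbol\tau:D_2\to\mathbb R^k$ be continuous. Then $\mathbf b(u)\cdot\boldsymbol\tau(\mathbf y)$ is exactly the output of a model of dimension $p$ whose branch depends on $u$ only through $\mathbf b(u)$.*

### 4.2 The Architecture of the Model

The model in Theorem 1 has an address register for $N$ nodes and one readout qubit. The trunk prepares a superposition of the nodes near $\mathbf y$. Controlled on address $j$, the branch rotates the readout qubit so that $\lambda\sigma_z$ has expectation $\mathscr G(u)(\mathbf y_j)$. Only that qubit is measured.

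Nodes may be repeated to make their number a power of two, so $1+\lceil\log_2N\rceil$ qubits suffice. If every output function is $L$-Lipschitz with $L>0$, the proof allows any nodes whose open balls of radius $\epsilon/(2L)$ cover $D_2$. The qubit count is then at most $d_2\log_2(1/\epsilon)+\mathcal O(1)$ as $\epsilon\to0$.

### 4.3 Comparative Analysis of the Proofs

The proof in WXZY (Appendix C.3) has two stages. The first cites Chen and Chen (1995) for an expansion $\sum_k\hat b_k(u)\hat t_k(\mathbf y)$. The functions $\hat t_k$ have arbitrary signs and sizes, whereas a measurement is quadratic in a unit vector. The second stage therefore rescales them, adds a reference amplitude to restore linearity, and adds a slack amplitude to restore normalization. It reads the result with a phase-modulated arrowhead matrix, whose spectrum is enlarged to undo the rescaling.

Replacing the citation by an elementary expansion would shorten only the first stage. Using Born probabilities as the expansion functions removes the second stage as well. Table 1 summarizes the difference.

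*Table 1: The two proofs. Here $B_{\max}$ and $T_{\max}$ bound the functions $|\hat b_k|$ and $|\hat t_k|$.*

| Feature | WXZY | This paper |
|---|---|---|
| Analytic input | Chen–Chen theorem | Uniform continuity |
| Entries of $\mathbf D$ that contribute | Off-diagonal | Diagonal |
| Reference and slack amplitudes | Both | Neither |
| Observable | Arrowhead matrix, to be diagonalized | Rotated copies of $\lambda\sigma_z$ |
| Scale $\lambda$ | At least $\frac12p\sqrt{p-2}\,B_{\max}T_{\max}$ | $\sup_u\Vert\mathscr G(u)\Vert_\infty$ for every $\epsilon$ |

## 5 Conclusion and Outlook

The universality of QuanONet's measurement model follows from two facts: a rotated qubit can have any expectation in $[-1,1]$, and an average of nearby values of a uniformly continuous function is close to its value. Interference between nodes plays no role. Any advantage from the off-diagonal part of the quadratic frame is therefore a matter of efficiency, and identifying the operators that benefit from it is a natural next question.

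## Appendix A. Proofs

### A.1 Proof of Theorem 1

**Proof** Put $g(u,\mathbf y)=\mathscr G(u)(\mathbf y)$. This function is continuous at every point $(u',\mathbf y')$, because

$$
|g(u,\mathbf y)-g(u',\mathbf y')|\le\|\mathscr G(u)-\mathscr G(u')\|_\infty+|g(u',\mathbf y)-g(u',\mathbf y')|.
$$

As $K_1\times D_2$ is compact, $g$ is bounded and uniformly continuous. Fix any $\lambda>0$ with $|g|\le\lambda$. Choose $\delta>0$ such that $|g(u,\mathbf y)-g(u,\mathbf y')|\le\epsilon/2$ for all $u$ whenever $\|\mathbf y-\mathbf y'\|<\delta$.

Cover $D_2$ by open balls of radius $\delta$ with centers $\mathbf y_1,\dots,\mathbf y_N\in D_2$, and set

$$
w_j(\mathbf y)=\max\{0,\ \delta-\|\mathbf y-\mathbf y_j\|\},\qquad a_j(\mathbf y)=\frac{w_j(\mathbf y)}{\sqrt{\sum_i w_i(\mathbf y)^2}}.\tag{3}
$$

The denominator is positive because the balls cover $D_2$. Thus the $a_j$ are continuous, $\sum_ja_j^2=1$, and $a_j(\mathbf y)=0$ unless $\|\mathbf y-\mathbf y_j\|<\delta$.

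On the direct sum of $N$ copies of $\mathbb C^2$, define

$$
\mathbf t(\mathbf y)=\bigoplus_{j=1}^Na_j(\mathbf y)|0\rangle,\qquad
\mathbf B(u)=\bigoplus_{j=1}^N\mathbf R\Big(\arccos\frac{g(u,\mathbf y_j)}\lambda\Big),\qquad
\mathbf\Lambda=\bigoplus_{j=1}^N\lambda\sigma_z.\tag{4}
$$

Here $\mathbf t$ is a unit vector, $\mathbf B$ is unitary, and both are real and continuous. Applying Eq. (2) in each block gives

$$
\langle\mathbf M(u),\mathbf D(\mathbf y)\rangle_F=\sum_{j=1}^Na_j(\mathbf y)^2\,g(u,\mathbf y_j).\tag{5}
$$

Only nodes within $\delta$ of $\mathbf y$ contribute, so for all $u$ and $\mathbf y$,

$$
\big|g(u,\mathbf y)-\langle\mathbf M(u),\mathbf D(\mathbf y)\rangle_F\big|\le\sum_{j=1}^Na_j(\mathbf y)^2\,|g(u,\mathbf y)-g(u,\mathbf y_j)|\le\frac\epsilon2.\qquad\blacksquare
$$

### A.2 Proof of Proposition 2

**Proof** We apply the same averaging to the input. The set

$$
S=\{(u,v)\in K_1^2:\ \|\mathscr G(u)-\mathscr G(v)\|_\infty\ge\epsilon/4\}
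$$

is compact. Since $u\ne v$ on $S$, it is covered by the open sets $\{(u,v):|u(\mathbf x)-v(\mathbf x)|>r\}$ with $\mathbf x\in D_1$ and $r>0$. Take a nonempty finite subfamily covering $S$. Let $\mathbf x_1,\dots,\mathbf x_m$ be its points and $r$ its smallest threshold. Then $\|\tilde{\mathbf u}-\tilde{\mathbf v}\|<r$ implies $(u,v)\notin S$.

Cover the compact set $\{\tilde{\mathbf u}:u\in K_1\}\subset\mathbb R^m$ by finitely many open balls of radius $r$ with centers $\tilde{\mathbf u}_i$, where $u_i\in K_1$. Let $c_i$ be the normalized tents of this cover, defined as in Eq. (3), and put

$$
g_j(\tilde{\mathbf u})=\sum_ic_i(\tilde{\mathbf u})^2\,g(u_i,\mathbf y_j).
$$

This is a continuous function of $\tilde{\mathbf u}$. It is a convex combination involving only those $u_i$ with $(u,u_i)\notin S$, so it lies in $[-\lambda,\lambda]$ and within $\epsilon/4$ of $g(u,\mathbf y_j)$. Substitute it for $g(u,\mathbf y_j)$ in Eq. (4). By Eq. (5), the output changes by at most $\epsilon/4$, and the total error is at most $3\epsilon/4$. $\blacksquare$

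### A.3 Proof of Proposition 3

For this side result we keep the arrowhead shape used by WXZY, but store data in both real and imaginary parts.

**Proof** After padding with zeros and rescaling, we may assume that $k=2p-3$ and that the target is $\lambda\,\mathbf b\cdot\boldsymbol\tau$, with $\lambda>0$ and $\|\mathbf b\|,\|\boldsymbol\tau\|\le1$. Identify $\mathbb R^{2p-2}$ with $\mathbb C^{p-1}$ through the coordinates $(\operatorname{Re}z_1,\operatorname{Im}z_1,\dots)$, and set

$$
\mathbf z=\big(\sqrt{1-\|\mathbf b\|^2},\ \mathbf b\big),\qquad\mathbf v=(0,\boldsymbol\tau).
$$

Then $\|\mathbf z\|=1$, $\operatorname{Re}z_1\ge0$ and $\operatorname{Re}(\mathbf z^\dagger\mathbf v)=\mathbf b\cdot\boldsymbol\tau$.

Let $\mathbf e$ be the first basis vector of $\mathbb C^{p-1}$, and put $\mathbf h=\mathbf e+\mathbf z$ and $c=\mathbf h^\dagger\mathbf e$. We have $\operatorname{Re}c\ge1$ and $\|\mathbf h\|^2=c+\bar c$. Hence the Householder-type matrix $\mathbf V=\mathbf h\mathbf h^\dagger/c-\mathbf I$ is continuous in $\mathbf b$ and satisfies

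$$
\mathbf V\mathbf e=\mathbf z,\qquad \mathbf V\mathbf V^\dagger=\mathbf I+\frac{\|\mathbf h\|^2-c-\bar c}{|c|^2}\,\mathbf h\mathbf h^\dagger=\mathbf I.
$$

Write the constant Hermitian matrix $\lambda\begin{bmatrix}0&\mathbf e^\dagger\\\mathbf e&0\end{bmatrix}$ as $\mathbf U\mathbf\Lambda\mathbf U^\dagger$, with $\mathbf U$ unitary and $\mathbf\Lambda$ diagonal. Define

$$
\mathbf B=(1\oplus\mathbf V)\mathbf U,\qquad
\mathbf t=\begin{bmatrix}\alpha\\\mathbf v/(2\alpha)\end{bmatrix},\qquad
\alpha=\sqrt{\frac{1+\sqrt{1-\|\mathbf v\|^2}}2}.
$$

The vector $\mathbf t$ is continuous because $\alpha\ge1/\sqrt2$, and it has norm one because $4\alpha^2(1-\alpha^2)=\|\mathbf v\|^2$. Finally,

$$
\mathbf M=\lambda\begin{bmatrix}0&\mathbf z^\dagger\\\mathbf z&0\end{bmatrix},\qquad
\mathbf t^\dagger\mathbf M\mathbf t=\lambda\operatorname{Re}(\mathbf z^\dagger\mathbf v)=\lambda\,\mathbf b\cdot\boldsymbol\tau.\qquad\blacksquare
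$$

## References

T. Chen and H. Chen. Universal approximation to nonlinear operators by neural networks with arbitrary activation functions and its application to dynamical systems. *IEEE Transactions on Neural Networks*, 6(4):911–917, 1995.

J. Gödeke and P. Fernsel. New universal operator approximation theorem for encoder-decoder architectures. *arXiv:2503.24092*, 2025.

L. Gonon and A. Jacquier. Universal approximation theorem and error bounds for quantum neural networks and quantum reservoirs. *IEEE Transactions on Neural Networks and Learning Systems*, 2025. arXiv:2307.12904.

T. Goto, Q. H. Tran, and K. Nakajima. Universal approximation property of quantum machine learning models in quantum-enhanced feature spaces. *Physical Review Letters*, 127:090506, 2021.

P. R. Halmos. Normal dilations and extensions of operators. *Summa Brasiliensis Mathematicae*, 2:125–134, 1950.

V. Ismailov. Topological DeepONets and a generalization of the Chen-Chen operator approximation theorem. *arXiv:2603.11972*, 2026.

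S. Lantigua, J. Valencia, G. Giraldi, R. Portugal, and J. Maziero. QPI-DeepONet-MAC: A scalable and stable hybrid classical-quantum architecture for physics-informed deep operator networks. *arXiv:2610.01824*, 2026.

P. Q. Le, F. Dong, and K. Hirota. A flexible representation of quantum images for polynomial preparation, image compression, and processing operations. *Quantum Information Processing*, 10:63–84, 2011.

J. Leray and J. Schauder. Topologie et équations fonctionnelles. *Annales scientifiques de l'École Normale Supérieure*, 51:45–78, 1934.

L. Lu, P. Jin, G. Pang, Z. Zhang, and G. E. Karniadakis. Learning nonlinear operators via DeepONet based on the universal approximation theorem of operators. *Nature Machine Intelligence*, 3(3):218–229, 2021.

M. Möttönen, J. J. Vartiainen, V. Bergholm, and M. M. Salomaa. Quantum circuits for general multiqubit gates. *Physical Review Letters*, 93:130502, 2004.

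R. Wang, Z. Xia, G. Yan, and J. Yan. QuanONet: Quantum neural operator with application to differential equation. In *International Conference on Machine Learning*, PMLR 267:64955–64975, 2025.

R. Wang, Z. Xia, X. Zhong, and J. Yan (WXZY). Quantum neural operators: Implicit quadratic frame and expressivity advantages with adaptive frequency strategy. Manuscript, n.d.

J. Wu, M. Barati, and P. Givi. Operator learning with variational quantum circuits. *arXiv:2609.14131*, 2026.
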